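# An Exact Feature-Learning Scaling Law for a Two-Layer ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A solvable linear model predicts that feature learning raises the training-time exponent of the loss from $\beta$ to $2\beta/(1+\beta)$ when the source exponent satisfies $\beta<1$. We compute both the exponent and the prefactor for a nonlinear network.

We study population gradient flow on both layers of a wide two-layer ReLU network, with a balanced positive initialization and a linear skip connection fitted by least squares. Inputs lie on an arc of the circle. The target has a convex power singularity of order $\beta\in(0,3/2)$ at one endpoint and is otherwise smooth. For every sufficiently small fixed richness $\gamma>0$, taking the width to infinity first, we prove that
$$\mathcal L(t)\sim\kappa\,(\gamma t)^{-4\beta/(2\beta+3)}$$
with an explicit constant $\kappa$. In this setting feature learning improves on the lazy exponent exactly when $\beta<1/2$. The proof rests on a dilation identity and on the near-monotonicity of cross-ratios of neuron positions.

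## 1 Introduction

The loss of a large network often falls as a power of the training time (Kaplan et al., 2020; Hoffmann et al., 2022). In the lazy regime (Chizat et al., 2019) the exponent is the source exponent $\beta$ of the target relative to the initial neural tangent kernel (NTK).

Bordelon, Atanasov and Pehlevan (2025) went beyond this regime with a two-layer linear model. They derived the exponent $2\beta/(1+\beta)$ for targets outside the reproducing kernel Hilbert space (RKHS) of the NTK. They then compared this formula with simulations of nonlinear networks fitting
$$y_q(\theta)=\sum_{k\ge1}k^{-q}\cos k\theta .\tag{1}$$

In the linear model the acceleration comes mainly from growth in the overall scale of the kernel. A ReLU network also moves its features. Neurons can crowd together and leave part of the input space uncovered, and this may slow training by an amount that the initial kernel does not reveal.

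**Question: *What scaling law does a ReLU network follow when its features move, and when is that law better than the lazy one?***

### 1.1 Our Contributions

We answer this question for the two-layer network of Section 2. The admissible targets include the restrictions of (1) to an arc, for $1/2<q<2$.

1. We prove the exact large-time asymptotics of the loss in the wide limit (Theorem 1). The exponent is $\chi=4\beta/(2\beta+3)$. Nothing is assumed about the trajectory.
2. We locate the threshold for improvement over lazy training at $\beta=1/2$ (Proposition 2). Targets with $1/2<\beta<1$ lie outside the RKHS, yet feature learning lowers their exponent.
3. We identify the learned features. At most late times, the neurons near the singularity are close to an explicit self-similar profile (Appendix E).
4. We prove a global estimate on the gaps between neurons (Lemma 4). It remains useful although the weights diverge.

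### 1.2 Related Works

Lazy exponents are well understood (Velikanov and Yarotsky, 2021; Bordelon et al., 2024; Paquette et al., 2024). Watanabe et al. (2026) prove feature-learning exponents for deep linear networks. Ren et al. (2025) and Ben Arous et al. (2025) obtain scaling laws for nonlinear networks that recover many teacher directions one after another in high dimension. Here the dimension is fixed, and the power law comes from the roughness of the target. Petrini et al. (2022) argued that learned sparse features can worsen sample-size exponents.

For mean-field training, Chizat and Bach (2018) show that the limit is optimal if it exists. Chizat et al. (2026) prove polynomial rates for ReLU networks with nonnegative weights that start near a regular target. Lin and Rigollet (2026) obtain global rates for related transport flows with a uniform target. Our targets have infinite Barron norm, so the weights have no limit.

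Several ingredients are borrowed.

- The lower bound through growth of the parameter norm is the argument of Wojtowytsch and E (2020). The main work here is to show that training attains it.
- The trapping argument in Appendix D adapts an idea of Chizat and Bach (2018).
- The spline description of univariate networks follows Savarese et al. (2019) and Williams et al. (2019). A free skip connection is also used by Boursier and Flammarion (2023).
- The dilation identity is of the type introduced by Pohozaev (1965).
- Cross-ratio distortion is a classical tool of one-dimensional dynamics (de Melo and van Strien, 1993).

## 2 A ReLU Model of Scaling Laws

Fix $0<\Theta<\pi$ and let $\mathbf x=(\cos\theta,\sin\theta)$ with $\theta\in(0,\Theta)$. The network and its loss are
$$f(\mathbf x)=\frac1\gamma\Big(\frac\pi N\sum_{i=1}^Na_i\,(\mathbf w_i\cdot\mathbf x)_+-1\Big)+\mathbf u\cdot\mathbf x,\qquad \mathcal L_N=\int_0^\Theta(y-f)^2\,d\theta .$$
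The constant $1$ centers the infinite-width output at initialization. The two skip weights $\mathbf u$ are kept at their least-squares value. All $a_i$ and $\mathbf w_i$ follow gradient flow with the common mean-field learning rate $N\gamma^2/(2\pi)$. We make three assumptions.

**(A1) Target.** We have $y\in C^5((0,\Theta])$ and $y''=\theta^{\beta-5/2}g(\theta)$ with $0<\beta<3/2$. As $\theta\to0$, $g\to A>0$ and $\theta^jg^{(j)}\to0$ for $j=1,2,3$.

**(A2) Richness.** The fixed number $\gamma>0$ satisfies $2\gamma(y''+y)>-1$ on $(0,\Theta]$.

**(A3) Initialization.** We have $a_i=|\mathbf w_i|=1$, and the empirical law of the $\mathbf w_i$ tends to the uniform law as $N\to\infty$. The kinks of the neurons are distinct and avoid $0$ and $\Theta$.

The standard expansion of the polylogarithm shows that (1) satisfies (A1) with $\beta=q-\frac12$ and $A=\Gamma(3-q)\sin(\pi q/2)$. Given (A1), assumption (A2) holds for all small $\gamma$, and for every $\gamma$ if $y''+y\ge0$. Assumption (A3) holds almost surely for independent uniform directions.

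## 3 Exact Dynamics of the Neurons

Let $\mathcal D=\partial_\theta^2+1$. A *sinusoid* is a linear combination of $\cos\theta$ and $\sin\theta$, and $\Pi$ is the projection in $L^2(0,\Theta)$ orthogonal to sinusoids. The skip connection absorbs every neuron without a kink in the arc, so these neurons never move.

Order the remaining kinks as $b_1<b_2<\cdots$. Up to a sinusoid, the ReLU of neuron $i$ equals $|\mathbf w_i|\sigma_{b_i}$, where $\sigma_b(\theta)=(\sin(b-\theta))_+$. Put
$$m_i=\tfrac\pi Na_i|\mathbf w_i|,\qquad \mu=\sum_im_i\delta_{b_i},\qquad M=\sum_im_i,\qquad Y=1+\gamma y,\qquad \nu=\mathcal DY .$$
Then $\nu>1/2$, and $\nu$ has the form of $y''$ in (A1) with $A$ replaced by $\gamma A$. Define the residual, the rescaled loss and the potential by
$$r=\Pi\Big(Y-\sum_im_i\sigma_{b_i}\Big),\qquad L=\|r\|^2=\gamma^2\mathcal L_N,\qquad V(b)=\langle r,\sigma_b\rangle .$$
We have $V=V'=0$ at $0$ and at $\Theta$, and
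$$\mathcal DV=r,\qquad \mathcal Dr=\nu-\mu,\qquad V''''=\nu-\mu-2r+V.\tag{2}$$
Gradient flow preserves $a_i=|\mathbf w_i|$. It therefore reads
$$\dot b_i=V'(b_i),\qquad \dot m_i=2V(b_i)m_i,\qquad \dot L=-2G^2,\qquad G^2:=\int(V'^2+2V^2)\,d\mu .\tag{3}$$

**Basic estimates.** Constants $c,C$ never depend on $N$, and depend on time only when a subscript says so. Write $d(\theta)=\min(\theta,\Theta-\theta)$. Fix a smooth $\phi$ with values in $[0,1]$, equal to $1$ on $[0,\Theta/2]$ and to $0$ on $[3\Theta/4,\Theta]$.

**(B1)** The Cauchy–Schwarz and Hardy inequalities give
$$|V|\le C\sqrt L\,d^{3/2},\qquad |V'|\le C\sqrt L\,d^{1/2},\qquad \|V/d^2\|+\|V'/d\|\le C\sqrt L .$$

**(B2)** Let $\frac12I$ be the middle half of an interval $I$. Testing $\mathcal Dr=\nu-\mu$ against a bump function gives
$$\nu(\tfrac12I)-\mu(I)\le C|I|^{-3/2}\|r\|_{L^2(I)},\qquad \mu(\tfrac12I)-\nu(I)\le C|I|^{-3/2}\|r\|_{L^2(I)} .$$
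Summing over dyadic scales,
$$\mu([\delta,\tfrac34\Theta])\le C(\delta^{\beta-3/2}+\sqrt L\,\delta^{-3/2}),\qquad \mu([\tfrac14\Theta,\Theta-\delta])\le C(1+\sqrt L\,\delta^{-3/2}).$$
In particular $\int d^2\,d\mu\le C$.

**(B3)** By (3), $\big|\frac d{dt}\|\varphi\|_{L^2(\mu)}\big|\le C\|\varphi\|_{W^{1,\infty}}G$ for every Lipschitz $\varphi$.

**(B4)** We have
$$|\partial_tV(\theta)|\le CG\,\theta\Big(\int\min(\theta,d)^2\,d\mu\Big)^{1/2}\le CG .$$
Indeed $|\Pi\sigma_\theta|\le\theta\mathbf 1_{(0,\theta)}+C\theta^2$. So $b\mapsto\langle\Pi\sigma_\theta,\sigma_b\rangle$ and its derivative are bounded by $C\theta\min(\theta,d(b))$, and (3) gives the claim.

**(B5)** Up to time $T$ we have $c_T\le Nm_i\le C_T$, because $V$ is bounded. Since $Y$ is bounded below, it follows that $V''\ge-C_T$, and that $|V''|\le C_{T,\delta}$ on $[\delta,\Theta]$. Hence $b_i(t)\ge c_Tb_i(0)$, kinks neither collide nor leave the arc, and the flow exists for all time.

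## 4 The Scaling Law

**Theorem 1.** *Assume (A1)–(A3), and set*
$$\chi=\frac{4\beta}{2\beta+3},\qquad \kappa=\frac{A^{2-\chi}\,\big[3(\beta+\frac12)(\frac32-\beta)\big]^{\chi}}{3\beta\,(\beta+\frac12)^2\,(\beta+\frac32)} .$$
*Then*
$$\lim_{t\to\infty}\ \limsup_{N\to\infty}\ \big|(\gamma t)^{\chi}\,\mathcal L_N(t)-\kappa\big|=0 .$$

**Comparison with Lazy Training.** The lazy model is the infinite-width linearization at initialization, with the same skip connection. Its loss is $\|e^{-t\mathsf K}\Pi y\|^2$. The quadratic form of the NTK operator $\mathsf K$ is $G^2$ with $\mu$ replaced by Lebesgue measure.

**Proposition 2.** *The RKHS of $\mathsf K$ is $\Pi H^1(0,\Theta)$. Under (A1), the lazy loss is of exact order $t^{-\beta}$ if $\beta<1$, and is $O(t^{-1}\log t)$ if $\beta\ge1$.*

The proof is in Appendix F. Note that $\chi<1$, and that $\chi>\beta$ exactly when $\beta<1/2$.

| | $0<\beta<\frac12$ | $\frac12<\beta<1$ | $1<\beta<\frac32$ |
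|---|---|---|---|
| Lazy network | $\beta$ | $\beta$ | at least $1$ |
| Linear-model prediction | $\frac{2\beta}{1+\beta}$ | $\frac{2\beta}{1+\beta}$ | $\beta$ |
| ReLU network | $\frac{4\beta}{2\beta+3}$ | $\frac{4\beta}{2\beta+3}$ | $\frac{4\beta}{2\beta+3}$ |
| ReLU compared with lazy | faster | slower | slower |

*Table 1: Training-time exponents under (A1)–(A3).*

**Origin of the Exponent.** The following heuristic explains the formula. Resolving the singularity down to length $h$ leaves a loss $h^{2\beta}$ and requires a mass $h^{\beta-3/2}$. Mass is squared parameter norm, so building it takes a time of order $M/L=h^{-\beta-3/2}$. Eliminating $h$ gives $\chi$. The lazy model pays the squared $H^1$ norm $h^{2\beta-2}$ in place of the mass, which is more expensive exactly when $\beta<1/2$.

This argument assumes that the smooth part of the target stays well fitted while neurons drift toward the singularity. Proving that is the main difficulty.

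## 5 Proof of the Scaling Law

We state five ingredients, proved in Appendices A–E, and deduce the theorem. Define
$$J(x)=\Big(|V|+V^2+V'^2+V''^2+(|V|+|V'|)\,|V'''|\Big)(x).$$
The first lemma says that the gradient is large unless the fit is poor at *every* point of a fixed interval.

**Lemma 3 (Dilation).** *For every small $\eta>0$ there are $x_0\in(0,\Theta/4)$ and $C_\eta$ with the following property. At any time, let $x\in[x_0,2x_0]$ not be a kink, and put $h=L^{1/(2\beta)}$ and $H=\|V\|^2_{H^1(x_0,\Theta)}$. Then*

*(a)* $\ \big|(\tfrac32-\beta)\int_{(0,x)}V\,d\mu-\beta\int_0^xr^2\big|\le\eta(L+G\sqrt M)+C_\eta(G+J(x))$,

*(b)* $\ \int_x^\Theta r^2\le\eta L+C_\eta\big(G\sqrt{1+h^{\beta-1}}+J(x)+H\big)$,

*(c)* $\ L\le C_\eta\big(G\,L^{(1-1/\chi)/2}+J(x)+H\big)$,

*(d)* $\ H\le C(G^2+L^{7/5})$ *whenever $L$ is small enough.*

The second lemma selects a small set of neurons that covers the arc well on average over time.

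**Lemma 4 (Markers).** *Let $T\le T_1$ and $0<\epsilon_1\le\epsilon\le1$, and let $N$ be large in terms of $T_1,\epsilon_1$. Put $P=1+\int_0^TG\,dt$. There are $K\le CP/\epsilon$ and $K-1$ neurons, called markers, with positions $Z_t=\{z_1<\dots<z_{K-1}\}$, such that*
$$\int_0^T\!\!\int_{z_1}^{z_{K-1}}\operatorname{dist}(\theta,Z_t)\,\nu(\theta)\,d\theta\,dt\le C\Big(\frac P\epsilon+\epsilon T+\int_0^T\!\sqrt L\,dt\Big).\tag{4}$$
*At each $t\le T$, the mass outside $[z_1,z_{K-1}]$ is at most $C\epsilon(1+M)^{3/5}$. The part of it in $\{d\ge\delta\}$ is at most $C_\delta\epsilon$.*

We will apply this when the loss obeys the envelope
$$L(t)\le C_1L(T)\Big(\frac{1+T}{1+t}\Big)^\chi\qquad(0\le t\le T),\quad T\ge1 .\tag{5}$$
Use $\dot L=-2G^2$ and Cauchy–Schwarz on dyadic time intervals. Since $\chi<1$ and $L(0)\ge c$, (5) implies
$$P\le C\sqrt{TL(T)},\qquad \int_0^T\sqrt L\,dt\le CT\sqrt{L(T)} .\tag{6}$$

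**Proposition 5 (Coarse fits are rare).** *Fix $C_1,\eta'>0$ and $x_0\in(0,\Theta/4)$. Assume (5), and put $\ell=L(T)^{1/4}$. Call $s\in[T/2,T]$ coarse if $G\le\ell^{3+1/\chi}$ and $J\ge\eta'\ell^4$ at all non-kink points of $[x_0,2x_0]$. There are $C,\ell_0$, independent of $T$, such that if $\ell\le\ell_0$ the coarse times have measure at most $C\ell^{1/8}T$. Here $N$ must be large enough for Lemma 4 with $\epsilon=\ell^{9/8}$.*

**Proposition 6 (Convergence).** *For each $L_0>0$ there is $T_0\ge1$ such that $L(T_0)\le L_0$ for all large $N$.*

**The Upper Bound.** Fix $\eta,x_0$ as in Lemma 3. By (c) and (d) there are $c_0,\eta'>0$ such that, when $L$ is small,
$$G\le c_0L^{(1+1/\chi)/2}\quad\Longrightarrow\quad J\ge\eta'L\ \text{ on }[x_0,2x_0].\tag{7}$$
Choose $L_0$ small, take $T_0$ from Proposition 6, and choose a large $B>(1+T_0)\sup_NL(0)$.

Fix a horizon $T_1$ and take $N$ large. Suppose that $L(t)$ first reaches $B(1+t)^{-\chi}$ at a time $T\le T_1$. Then $T>T_0$, so $L(T)\le L_0$. Moreover (5) holds with $C_1=1$, and $L(T)\le L\le2L(T)$ on $[T/2,T]$.

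Times in $[T/2,T]$ that satisfy the hypothesis of (7) are coarse. For small $L_0$, Proposition 5 bounds their measure by $T/8$. Since $\dot L=-2G^2$, the remaining times have measure at most
$$c_0^{-2}L(T)^{-1/\chi}=c_0^{-2}B^{-1/\chi}(1+T)\le T/8 .$$
These two sets cannot cover $[T/2,T]$. Hence $L(t)\le B(1+t)^{-\chi}$ up to time $T_1$, with $B$ independent of $T_1$.

**The Lower Bound.** Dyadic summation and (B3) now give $M\le C(1+t)^{1-\chi}$. Apply (B2) on $(\delta,2\delta)$, with $\delta$ a large multiple of $L^{1/(2\beta)}$. This gives $M\ge cL^{1-1/\chi}$ whenever $L$ is small. Therefore, on any fixed time interval and for all large $N$,
$$c(1+t)^{-\chi}\le L(t)\le C(1+t)^{-\chi},\qquad M(t)\le C(1+t)^{1-\chi}.\tag{8}$$

**The Prefactor.** Put $\kappa_\gamma=\gamma^{2-\chi}\kappa$ and $M_\phi=\int\phi^2d\mu$. Define a nondecreasing clock $\tau$ by $L=\kappa_\gamma\tau^{-\chi}$. The last ingredient uses (8).

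**Proposition 7 (Self-similarity).** *Let $T\to\infty$, with $N$ large enough in terms of $T$. At a uniformly random time in $[T/2,T]$, with errors that tend to zero in probability,*
$$\dot\tau\ge1-o(1),\qquad \dot M_\phi=(1+o(1))\frac{\chi}{1-\chi}L,\qquad M_\phi\ge(1-o(1))\frac{\chi\kappa_\gamma}{(1-\chi)^2}\,\tau^{1-\chi}.$$

Integrate the first relation over the dyadic intervals that make up $[2^{-j}T,T]$, and then let $j\to\infty$. Since $\dot\tau\ge0$, this gives $\tau(T)\ge(1-o(1))T$.

Next integrate the second relation in the same way. We always have $|\dot M_\phi|\le CG\sqrt M$. By (8) and Cauchy–Schwarz, an exceptional set of measure $o(T)$ therefore contributes $o(T^{1-\chi})$. Also $M_\phi(2^{-j}T)\le C(1+2^{-j}T)^{1-\chi}$. Using the lower bound on $\tau$, we get
$$M_\phi(T)\le(1+o(1))\frac{\chi\kappa_\gamma}{(1-\chi)^2}T^{1-\chi}.$$

The third relation now gives $\tau(s)\le(1+o(1))s$ for all but a vanishing fraction of $s\in[T,2T]$. By monotonicity, $\tau(T)\le(1+o(1))T$. Thus $\tau(T)/T\to1$, which is Theorem 1. ∎

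## 6 Discussion

**The Threshold for Improvement.** The linear model is right that feature learning can improve the exponent on hard tasks. For our network, the threshold is $\beta=1/2$ and the gain is smaller. As $\beta\to0$, the exponent is multiplied by $4/3$, where the linear model gives $2$. This does not contradict the simulations of Bordelon et al. (2025), which use deeper networks on the whole circle.

**The Learned Features.** The profile in Appendix E has an empty interval next to the singularity, then an atom, then the density of the target's curvature. Its potential is constant on the support, so all of its mass grows at one common rate. The length scale shrinks as $t^{-2/(2\beta+3)}$. The prefactor depends on the target only through $A$ and $\beta$.

**Limitations and Future Directions.** The proof uses one-dimensional inputs, positive balanced weights, (A2) and the fitted skip connection. The width tends to infinity before the time does, and we prove no width, data or compute exponent. Time means gradient-flow time, so we make no claim about a fixed step size. Output weights of both signs and a joint law in width and time remain open in this setting.

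# Appendix

## A The Dilation Identity: Proof of Lemma 3

For functions $\xi,\zeta$ on an interval, put $\psi=\xi V'+\zeta V$. By (2),
$$\mathcal D\psi=\xi r'+(2\xi'+\zeta)r+(\xi''+2\zeta')V'+(\zeta''-2\xi')V .$$
Integrating $\psi$ against $\mu=\nu-\mathcal Dr$ by parts gives
$$\begin{aligned}\int\psi\,d\mu={}&-\int(\tfrac32\xi'+\zeta)r^2+\int\big(\zeta\nu-(\xi\nu)'\big)V\\&-\int r\big[(\xi''+2\zeta')V'+(\zeta''-2\xi')V\big]+\Big[\xi\nu V-\tfrac12\xi r^2-\psi r'+\psi'r\Big].\end{aligned}\tag{9}$$
We always take $\zeta=\omega\,(\xi\nu)'/\nu$ with a cutoff $0\le\omega\le1$. The second integral on the right then vanishes where $\omega=1$. The left side is at most $G(\int(\xi^2+\zeta^2)d\mu)^{1/2}$. The boundary term at $x$ is at most $C_\eta J(x)$.

**Part (a).** On $(0,x)$ take $\xi=-\theta$ and $\omega=1$. To the left of the first kink, $r$ is $Y$ minus a sinusoid. So $\theta^{1/2}r$ and $\theta^{3/2}r'$ tend to zero, and by (B1) the boundary term at $0$ vanishes.

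As $x_0\to0$, (A1) gives $\zeta=\frac32-\beta+o(1)$ and $\theta|\zeta'|+\theta^2|\zeta''-2\xi'|=o(1)$. The coefficient of $r^2$ is thus $\beta+o(1)$, and the third integral is $o(1)L$ by (B1). Finally $|\int\xi V'd\mu|\le CG$ by (B2). This proves (a).

**Part (b).** On $(x,\Theta)$ take
$$\xi=\tfrac25\,\nu^{-2/5}\int_\theta^\Theta\nu^{2/5},\qquad\text{so that}\quad \tfrac52\xi'+\xi\nu'/\nu=-1 .$$
The boundary term at $\Theta$ vanishes. Let $\omega=0$ within distance $\delta^2h^{2/3}$ of $\Theta$, and $\omega=1$ beyond distance $\delta h^{2/3}$. Interpolate in $\log d$, so that $d|\omega'|+d^2|\omega''|\le C/\log(1/\delta)$.

The coefficient of $r^2$ is $\omega-\frac32(1-\omega)\xi'$. Since $\xi'(\Theta)=-\frac25$, it is at least $\frac12$ for small $\delta$. The second integral is at most $C\sqrt L(\delta h^{2/3})^{5/2}\le C\delta L$.

In the third integral, the terms with derivatives of $\omega$ are at most $CL/\log(1/\delta)$ by (B1). The other terms are at most $C\sqrt{LH}$. By (B2), $\int(\xi^2+\zeta^2)d\mu\le C_\delta(1+h^{\beta-1})$. Choosing $\delta$ small after $x_0$ proves (b).

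**Part (c).** Return to $\xi=-\theta$ on $(0,x)$. Now use a logarithmic cutoff with $\omega=0$ below $\delta^2h$ and $\omega=1$ above $\delta h$. The coefficient of $r^2$ is at least $\beta/2$. The second integral is at most $C\sqrt L(\delta h)^\beta=C\delta^\beta L$. The third is at most $(o(1)+C/\log(1/\delta))L$. By (B2),
$$\int(\xi^2+\zeta^2)\,d\mu\le C_\delta h^{\beta-3/2}=C_\delta L^{1-1/\chi}.$$
This bounds $\int_0^xr^2$. Add (b) and absorb the small multiples of $L$.

**Part (d).** Divide $[x_0,\Theta]$ into equal intervals $I$ whose length $u$ is a large bounded multiple of $L^{1/5}$. By (B2), $\mu(I)\ge cu$. Since $|(\sqrt{V^2+V'^2})'|\le|r|$,
$$\int_I(V^2+V'^2)\,d\theta\le C\int_I(V^2+V'^2)\,d\mu+2u^2\int_Ir^2 .$$
Sum over $I$. ∎

## B Cross-Ratios: Proof of Lemma 4

**Weighted Masses.** Define
$$Q_i=1+\sum_{j\ge i}m_j\phi(b_j)^2+\sum_{j\le i}m_j\phi(\Theta-b_j)^2,\qquad p_i=m_iQ_i^{-3/5}.$$
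By (B2) and (3),
$$Q_i\le C\min\{d(b_i)^{-3/2},\,1+M\},\qquad |\dot Q_i|\le CG\sqrt{Q_i}.\tag{10}$$
Also $Q_i-1$ is at least the mass between $b_i$ and $\Theta/2$, including $m_i$. Comparison with an integral gives $\sum_im_iQ_i^{-\alpha}\le C_\alpha$ for every $\alpha>1$. Consequently
$$\sum_i|\dot p_i|\le CG\Big(\sum_im_iQ_i^{-6/5}\Big)^{1/2}+CG\sum_im_iQ_i^{-11/10}\le CG .$$
So the maxima $p_i^*=\max_{t\le T}p_i$ satisfy $\sum_ip_i^*\le CP$. By (B5), each is at most $C_T/N$.

Group consecutive neurons into $K\le CP/\epsilon$ blocks, each with $\sum p_i^*\in[\epsilon,3\epsilon]$. (If fewer than two blocks can be formed, take no markers; the lemma then follows from (10).) The markers are the last neurons of the first $K-1$ blocks. The two mass bounds follow from (10).

Set $z_0=0$, $z_K=\Theta$ and $\Delta_k=z_k-z_{k-1}$. All these points move with velocity $V'$.

**The Lyapunov Function.** Let
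$$\Phi=\sum_{k=2}^{K-1}\log\frac{(z_k-z_{k-2})(z_{k+1}-z_{k-1})}{(z_{k-1}-z_{k-2})(z_{k+1}-z_k)}\ \ge0 .$$
In terms of divided differences, the time derivative of the $k$th term is
$$-\Delta_k\,(z_{k+1}-z_{k-2})\,V'[z_{k-2},z_{k-1},z_k,z_{k+1}].$$
Let $S_k$ be the quadratic B-spline on these four points, with integral $(z_{k+1}-z_{k-2})/3$. The Peano formula (de Boor, 1978) states that $(z_{k+1}-z_{k-2})\,v[z_{k-2},\dots,z_{k+1}]=\frac12\int S_kv'''$. It extends to $v=V'$ at $z_0=0$ because $\theta^2\nu$ is integrable. By (2),
$$\dot\Phi=-\frac12\sum_k\Delta_k\int S_k\,(\nu-\mu-2r+V).$$
We have $0\le S_k\le1$ and $|S_k'|\le2/\Delta_k$. On the middle interval, $S_k(z_{k-1}+u\Delta_k)\ge2u(1-u)$, so $\Delta_kS_k\ge\operatorname{dist}(\cdot,Z_t)$ there.

The terms with $r$ and $V$ total at most $C\sqrt L$. For the term with $\mu$, we have $\Delta_kS_k\le2\min(\Delta_k,d)$ and $m_i\le Cp_i^*d(b_i)^{-9/10}$. Hence
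$$\Delta_kS_k(b_i)\,m_i\le Cp_i^*\int_{z_{k-2}}^{z_{k+1}}d^{-9/10}\,d\theta .$$
Only three blocks contribute for each $k$, and $d^{-9/10}$ is integrable. So the terms with $\mu$ total at most $C\epsilon$, and
$$\dot\Phi\le-\frac12\int_{z_1}^{z_{K-1}}\operatorname{dist}(\theta,Z_t)\,\nu\,d\theta+C(\epsilon+\sqrt L).\tag{11}$$

**The Initial Value.** We have $\Phi\le2K+2\sum_k|\log(\Delta_{k+1}/\Delta_k)|$. Each block contains at least $c_T\epsilon N$ neurons. For large $N$, (A3) therefore makes $\Delta_k(0)$ comparable to the size of block $k$ divided by $N$.

That size is comparable to $\epsilon/\bar p_k$, where $\bar p_k$ is the block average of $p_i^*$. Each average lies between the extreme values in its block, so
$$\Phi(0)\le CK+2\sum_i|\log(p_{i+1}^*/p_i^*)|\le CK+2\sum_i\max_{t\le T}|\log(p_{i+1}/p_i)| .$$
The masses are equal at time zero, so (3) gives
$$\sum_i\max_{t\le T}|\log(m_{i+1}/m_i)|\le2\int_0^T\!\!\int_0^\Theta|V'|\,d\theta\,dt\le C\int_0^T\sqrt L\,dt .$$
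Finally $|Q_{i+1}-Q_i|\le m_i+m_{i+1}\le1$ for large $N$. Thus $|\log(Q_{i+1}/Q_i)|\le C(p_i^*+p_{i+1}^*)$, and these terms sum to at most $CP$. Integrating (11) and using $\Phi(T)\ge0$ proves (4). ∎

## C Coarse Fits Are Rare: Proof of Proposition 5

At a coarse time we find many short intervals that every neuron crosses quickly. These intervals are usually free of markers, and (4) limits how long that can last.

Here $o(\cdot)$ refers to $\ell\to0$. By (6), we can divide $[T/2,T]$ into at most $C\sqrt{T\ell^4}\,\ell^{-7/4}$ windows, each with $\int G\,dt\le\ell^{7/4}$. Fix a window $W$ that contains a coarse time $s$.

**Step 1: Good Boxes.** Place consecutive intervals $B$ of length $R\ell$ in $[x_0,2x_0]$. Let $2B$ and $3B$ be their concentric enlargements. At time $s$, at least half of these boxes satisfy
$$\int_{3B}r^2\le CR\ell^5,\qquad \int_{3B}(V^2+V'^2)\,d\mu\le CR\ell\,G^2,$$
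with $C$ independent of $R$. Call them good.

Fix $R$ large. By (B2), each ninth of a good box has mass at least $c\ell$, and $\mu_s(2B)\le C\ell$. By Markov's inequality, half the mass of each ninth lies at points where
$$|V_s|+|V_s'|\le CG(s)=o(\ell^4).\tag{12}$$
By (2), $V_s''''$ has total variation at most $C\ell$ on $B$. Cubic interpolation at four separated points satisfying (12) then gives $|V_s^{(j)}|\le C\ell^{4-j}$ on $B$ for $j\le3$.

**Step 2: Flanks.** Take a point $x$ in the middle ninth that satisfies (12). Since $J\ge\eta'\ell^4$ at points arbitrarily close to $x$, we get $|V_s''(x)|\ge c\ell^2$.

For a small constant $c'$, define the two *flanks* $x\pm[c'\ell,2c'\ell]$. On them $|V_s'|\ge c\ell^3$, and $V_s'$ has opposite signs on the two sides. There are at least $c/\ell$ flanks in total.

**Step 3: Persistence.** We claim that on each good box, for all $t\in W$,
$$|V_t'-V_s'|\le o(\ell^3)+C\ell^{-1/2}G(t).\tag{13}$$
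Let $0\le\varphi\le1$ be supported in $2B$, with Lipschitz constant $O(\ell^{-9/8})$. By (B3), $\|\varphi\|_{L^2(\mu)}$ changes by $O(\ell^{5/8})$ during $W$. It is $O(\ell^{1/2})$ at time $s$, so
$$\int\varphi^2\,d(\mu_t-\mu_s)=o(\ell).\tag{14}$$

Put $E=V_t'-V_s'$. By (2), $E'''$ equals $\mu_s-\mu_t$ plus a function whose $L^1(2B)$ norm is $O(\ell^{5/2})$. Let $\rho$ be a cutoff supported in $2B$ and equal to $1$ on $B$. On $B$, the function $E(\theta)$ differs from a quadratic polynomial by
$$\frac12\int(\theta-z)_+^2\,\rho(z)^2\,E'''(dz).$$
This is $o(\ell^3)$, by (14) with $\varphi(z)=(\theta-z)_+\rho(z)/(2R\ell)$. So it suffices to prove (13) at three points of $B$ separated by $c\ell$.

Take cutoffs $\rho_j$ equal to $1$ on the second, fifth and eighth ninths, with separated supports in $B$. Put
$$\varphi=\rho_j\,\big(1-\ell^{-25/8}|V_s'|\big)_+ .$$
This function is admissible in (14), and $\int\varphi^2d\mu_s\ge c\ell$ by (12). Hence $\mu_t(\varphi>0)\ge c\ell$. Some point of $\{\varphi>0\}$ therefore has $|V_t'|\le C\ell^{-1/2}G(t)$, and it also has $|V_s'|\le\ell^{25/8}$. This proves (13).

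**Step 4: Counting.** Let $U(0)=0$, with $U'=\operatorname{sign}V_s'$ on the flanks and $U'=0$ elsewhere. The two flanks of each box cancel, so $|U|\le C\ell$.

Integrate $\frac d{dt}U(b_i)=U'(b_i)V_t'(b_i)$ over $W$ and use (13). The time that neuron $i$ spends in the flanks is at most
$$C\ell^{-3}\big(\ell+\ell^{-1/2}\ell^{7/4}\big)\le C\ell^{-2}.$$

Apply Lemma 4 with $\epsilon=\ell^{9/8}$. By (B2), each of $[x_0/2,x_0]$ and $[2x_0,3x_0]$ has mass at least $c$ during $[T/2,T]$. Hence $z_1\le x_0$ and $z_{K-1}\ge2x_0$. A flank without a marker contributes at least $c\ell^2$ to the inner integral of (4). The window $W$ therefore contributes at least $c\ell|W|-CK$.

Sum over all windows that contain a coarse time. With (4) and (6), the measure $T_c$ of the coarse times satisfies
$$\ell\,T_c\le C\Big(\epsilon T+\ell^2T+\frac{T\ell^4}{\epsilon\,\ell^{7/4}}\Big)\le C\ell^{9/8}T .\qquad∎$$

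## D Convergence: Proof of Proposition 6

Call $V\in H_0^2(0,\Theta)$ *stationary* if $\mu:=\nu-\mathcal D^2V$ is a nonnegative measure on $(0,\Theta)$ and $V=V'=0$ on its support. Such a $V$ is $C^2$ in the interior. Its *cells* are the components of the complement of the support.

**Step 1: Cells.** On a cell, $V$ has double zeros at both ends. So $r=\mathcal DV$ is the error of the best sinusoidal approximation to $Y$ on that cell.

Put $u=\tan(\theta-\Theta/2)$ and $\rho=\cos(\theta-\Theta/2)$. For any $F$ we have $\partial_u^2(F/\rho)=\rho^3\mathcal DF$. Thus $r/\rho$ is strictly convex in $u$, and it is orthogonal to affine functions for a positive weight. Its signs must be $+,-,+$. It follows that $V>0$ in the cell, and that $V''=r>0$ at every nonzero endpoint.

In particular, an interior endpoint of a cell is isolated in the support, and another cell begins there. For a short cell of length $\Delta$ away from $0$, Taylor expansion shows that both endpoint values of $r$ equal
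$$\tfrac1{12}\,\nu\,\Delta^2\,(1+O(\Delta)).\tag{15}$$
In an infinite chain of cells going to the right, the lengths would be summable. By (15), the endpoint values of $r$ would then both stay bounded below and tend to zero. So every nonzero stationary $V$ has a last cell $(z(V),\Theta)$.

**Step 2: A Compact Family.** Let $U$ be the potential of the residual $\Pi1$. Step 1 with $Y=1$ shows that $U>0$. As $N\to\infty$, $L(0)\to\gamma^2\|\Pi y\|^2$. By (A2),
$$\|\Pi Y\|^2-\gamma^2\|\Pi y\|^2=\int U\,(1+2\gamma\mathcal Dy)>0 .$$
So $L(0)\le\bar L$ for all large $N$, for some $\bar L<\|\Pi Y\|^2$.

Let $\mathcal S$ be the set of stationary $V$ with $\|\mathcal DV\|^2\le\bar L$ and $\|V\|_{C^1[x_0,\Theta]}\ge c_1$, where $c_1>0$ is chosen in Step 3. This set is compact in $C^1$. By (B2), convergence in $\mathcal S$ is locally $C^2$. The bound $\bar L$ excludes $\mu=0$, so $z(V)>0$, and $z(V)$ carries an atom.

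The map $z$ is continuous on $\mathcal S$. To see this, let $V_k\to V$. Then $\mu_k$ has a support point near $z(V)$, and only one, because $V_k''>0$ there. Any later support point must approach $\Theta$. At the first such point, the cell on its left would give $r_k\to r(\Theta)>0$, while (15) on its right would give $r_k\to0$. So there is none.

By compactness there are $\delta,v,c>0$ such that every $\bar V\in\mathcal S$, with $z=z(\bar V)$, has these properties:

- $\Theta-z\ge3\delta$, and $\bar V\ge4v$ on $[z+\delta,\Theta-\delta]$.
- In the last cell, $|\bar V'|\ge c$ wherever $v/2\le\bar V\le3v$.
- Every network whose potential is close enough to $\bar V$ has mass at least $c$ in $(0,z+\delta)$.

**Step 3: Approach to the Family.** Suppose the proposition fails. Then there are widths $N_k\to\infty$ with $L(k)>L_0$. Pass to a subsequence along which $L(j)$ converges for every integer $j$. For any $\varepsilon>0$ there is then a time $s$ such that, for each fixed $T$, we have $L(s)-L(T+1)\le\varepsilon$ for all large $k$.

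We claim that for small $\varepsilon$, every $V_t$ with $s\le t\le T$ is as close as we like to $\mathcal S$ in $C^1$. By (B4), $V_t$ is close to the potential at some time in $[t,t+1]$ with $G^2\le\varepsilon$. Any $C^1$ limit of potentials with $G\to0$ is stationary, since the measures converge locally weakly.

It remains to bound such a limit from below. By (B2), $V'''$ is uniformly bounded on $[x_0,2x_0]$, so interpolation gives $J+H\le C\|V\|_{C^1[x_0,\Theta]}$. Lemma 3(c) and $L\ge L_0$ now give a lower bound $c_1$ that depends only on $L_0$. This proves the claim.

**Step 4: Trapping.** Take $\bar V\in\mathcal S$ close to $V_s$, and let $I=[z(\bar V)+\delta,\Theta-\delta]$. Consider a neuron in $I$ at time $s$, so that $V_s(b_i)\ge3v$.

While $V_t(b_i)\ge v$, the neuron stays a fixed distance from the zeros of every element of $\mathcal S$ near $V_t$. By continuity in time and uniform continuity of $z$, it stays in their last cells. When $v\le V_t(b_i)\le2v$, (B4) therefore gives
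$$\frac d{dt}V_t(b_i)=V_t'(b_i)^2+\partial_tV\ge c-CG\ge-C'G^2 .$$
Since $\int_s^TG^2\le\varepsilon$, for small $\varepsilon$ we conclude that $V_t(b_i)\ge v$ on all of $[s,T]$.

Next we bound the mass in $I$ from below. At time $s$ there is mass $c$ to the left of $I$, and hence at least $c_sN$ neurons. By (A3) and (B5), one of them, say $b_j$, stays above some $c_s>0$ up to time $s$. The flow of $V'$ maps $[b_j(0),\Theta]$ onto $[b_j(s),\Theta]$ with Lipschitz constant $C_s$.

The preimage of $I$ thus has length at least $c_s$. By (A3) and (B5), $\mu_s(I)\ge c_s$ for large $N$. It follows that $M(T)\ge c_se^{2v(T-s)}$. But (B3) gives $M(T)\le C(1+T)$, a contradiction for large $T$. ∎

## E The Self-Similar Profile: Proof of Proposition 7

In this appendix $h=T^{-2/(2\beta+3)}$. By (8), $L\asymp h^{2\beta}$ and $M\le Ch^{\beta-3/2}$ on $[T/2,T]$, and (5) holds. Rescale by
$$\hat V(z)=\frac{V(hz)}{h^{\beta+3/2}},\qquad \hat\mu=h^{3/2-\beta}\sum_im_i\delta_{b_i/h},\qquad \hat L=\frac L{h^{2\beta}},\qquad \hat G^2=\frac{TG^2}{h^{2\beta}} .$$
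The time average of $\hat G^2$ is bounded, so $\hat G$ is bounded in probability.

**Step 1: Growth of the Mass.** Fix $\eta,x_0$ as in Lemma 3. Proposition 5 gives $\inf_{[x_0,2x_0]}J=o(L)$ in probability. Also $H$ and $G\sqrt{1+h^{\beta-1}}$ are $o(L)$ in probability, and $G\sqrt M\le C\hat GL$. By (3),
$$\dot M_\phi=2\int_{(0,x)}V\,d\mu+O_\eta(G).$$
Apply Lemma 3(a) and (b), and then let $\eta\to0$. Since $2\beta/(\frac32-\beta)=\chi/(1-\chi)$, this gives the second relation of the proposition.

**Step 2: Markers Become Dense and Slow.** Apply Lemma 4 with $\epsilon=h^{2\beta/3}$. By (6), $P\le Ch^{\beta/2-3/4}$. Because $\beta<3/2$, the right side of (4) is $o(Th^{\beta-1/2})$. Hence, in probability,
$$h^{1/2-\beta}\int_{z_1}^{z_{K-1}}\operatorname{dist}(\theta,Z_t)\,\nu\,d\theta\to0 .\tag{16}$$

Fix $R$. For $\theta\le Rh$, (B2) and (B4) give $|\partial_tV|\le C_RGh^{5/4+\beta/2}$. Integrating the time derivative of $V_t(\min(b_i,Rh))$, we get for every neuron
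$$\int_{T/2}^TV'(b_i)^2\,\mathbf 1_{b_i<Rh}\,dt\le C_R\big(h^{\beta+3/2}+Ph^{5/4+\beta/2}\big)\le C_Rh^{\beta+1/2}.$$
So the time average of $\hat V'(b_i/h)^2\mathbf 1_{b_i<Rh}$ is at most $C_Rh$. Since $Kh\le Ch^{1/4-\beta/6}\to0$,
$$\sum_{z_k<Rh}\hat V'(z_k/h)^2\to0\quad\text{in probability.}\tag{17}$$

**Step 3: The Limit.** It suffices to prove the other two relations along any sequence of times for which $\hat G$ is bounded and Step 1, (16) and (17) hold for all integers $R$. Pass to a subsequence on which $\hat L$ converges, $\hat V$ converges locally in $C^1$, and $\hat\mu$ converges locally weakly on $(0,\infty)$. We keep the same letters for the limits. Then
$$\hat V''''=\gamma A\,z^{\beta-5/2}-\hat\mu,\qquad \hat V(0)=\hat V'(0)=0,\qquad \hat M:=\hat\mu((0,\infty))<\infty .$$

By (B2), $\hat\mu$ has unbounded support. By Lemma 4, the rescaled mass outside $[z_1,z_{K-1}]$ tends to zero. Therefore $z_{K-1}/h\to\infty$, and along a further subsequence $z_1/h\to\varrho<\infty$, with $\hat\mu=0$ on $(0,\varrho)$. By (16), the markers become dense in $[\varrho,\infty)$. By (17), $\hat V$ equals a constant $\lambda$ there.

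Consider $h^{-2\beta}\int\phi^2V\,d\mu$. By (B1) and (B2), the region $\theta<h/R$ contributes $O(R^{-3/2})$, and the region $\theta>Rh$ contributes $O(R^{\beta/2-3/4})$. The whole expression thus tends to $\lambda\hat M$. Step 1 gives
$$2\lambda\hat M=\frac\chi{1-\chi}\,\hat L>0 .\tag{18}$$
In particular $\lambda>0$, so $\varrho>0$.

**Step 4: The Constants.** Since $\hat V'''=0$ beyond $\varrho$, on $(0,\varrho)$ we have
$$\hat V'''(z)=\hat M-\frac{\gamma A}{\frac32-\beta}\,z^{\beta-3/2}.$$
The conditions $\hat V'(\varrho)=\hat V''(\varrho)=0$ imply $\int_0^\varrho z\hat V'''=0$ and $\lambda=\frac12\int_0^\varrho z^2\hat V'''$. Solving,
$$\hat M=\frac{2\gamma A\,\varrho^{\beta-3/2}}{(\beta+\frac12)(\frac32-\beta)},\qquad \lambda=\frac{\gamma A\,\varrho^{\beta+3/2}}{6(\beta+\frac12)(\beta+\frac32)} .$$
Define $\hat\tau$ by $2\lambda=(1-\chi)/\hat\tau$, so that $\varrho^{\beta+3/2}=3(\beta+\frac12)(\frac32-\beta)/(\gamma A\hat\tau)$. Substituting into (18) gives
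$$\hat L=\kappa_\gamma\hat\tau^{-\chi},\qquad \hat M=\frac{\chi\kappa_\gamma}{(1-\chi)^2}\,\hat\tau^{1-\chi},\qquad 4\lambda^2\hat M=\frac{\chi\hat L}{\hat\tau}.$$
The first identity says that $\tau/T\to\hat\tau$. Since $\liminf h^{3/2-\beta}M_\phi\ge\hat M$, the second gives the third relation of the proposition. Finally $\liminf\hat G^2\ge2\lambda^2\hat M$ and $\dot\tau=2G^2\tau/(\chi L)$. The last identity therefore gives $\liminf\dot\tau\ge1$. ∎

## F The Lazy Exponent: Proof of Proposition 2

For $r=\Pi r$ with potential $V$, we have $\langle r,\mathsf Kr\rangle\asymp\|V\|_{H^1}^2$. The identity $\langle r,F\rangle=\int(VF-V'F')$ gives $\|r\|_{(H^1)^*}\le\|V\|_{H^1}$. The reverse bound, up to a constant, follows from $V(b)=\langle r,\sigma_b\rangle$ and $\int V'^2=\int V^2-\langle r,V\rangle$. By duality the RKHS is $\Pi H^1$, and
$$\mathcal E(t):=\langle\Pi y,(1+t\mathsf K)^{-1}\Pi y\rangle\asymp\min_{F\in H^1}\Big(\|\Pi y-F\|^2+t^{-1}\|F\|_{H^1}^2\Big).$$

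Put $\delta=t^{-1/2}$ and $F(\theta)=(\Pi y)(\max(\theta,\delta))$. This choice gives $\mathcal E\le Ct^{-\beta}$ for $\beta<1$, and $\mathcal E\le Ct^{-1}\log t$ otherwise. The lazy loss is at most $\mathcal E$, which proves the upper bounds.

Now let $\beta<1$. In $L^2(\delta,2\delta)$, the function $\Pi y$ is at distance at least $c\delta^\beta$ from the constants, while any $F$ is within $\delta\|F'\|$ of a constant. Hence $\mathcal E\ge ct^{-\beta}$.

Let $\varsigma$ be the spectral measure of $\Pi y$ for $\mathsf K$. Then $\varsigma([0,\lambda])\le2\mathcal E(1/\lambda)\le C\lambda^\beta$. So the spectrum above $R/t$ contributes at most $CR^{\beta-1}t^{-\beta}$ to $\mathcal E(t)$. For large fixed $R$, this forces $\varsigma([0,R/t])\ge ct^{-\beta}$. Thus $\beta$ is the source exponent, and the lazy loss $\int e^{-2\lambda t}d\varsigma$ is at least $ce^{-2R}t^{-\beta}$. ∎
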